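# Fourier Neural Operators at Initialization: Sharp Width Bounds and the Limits of Criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier neural operators (FNOs) are a standard tool for learning maps between function spaces, and their behavior at depth is sensitive to initialization. Kim (2025) proposed recursions for the kernel and susceptibilities of a wide random FNO and used them to tune the spectral weight profile toward criticality. We correct these recursions, bound the kernel recursion's error at finite width, and determine what such tuning can achieve. The error bound is uniform in the Fourier cutoff and the spatial dimension. For ReLU at width $n$ it has order $(\log n)^{-3/4}$, which we show is optimal. We then prove, at infinite width, that a nonlinear FNO that retains spatial structure must amplify perturbations exponentially, even if its profile is retuned at every layer. For $\tanh$ we find the exact global threshold for collapse to constant functions, for every profile. For scale-invariant activations we find the order of the collapse.

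## 1 Introduction

### 1.1 Fourier Neural Operator

An FNO alternates a pointwise activation with a matrix-valued Fourier multiplier on finitely many modes (Li et al., 2021). The activation moves energy between frequencies, and the multiplier reweights and truncates the result.

Three works on random FNOs are closest to ours. Koshizuka et al. (2024), following Xiao et al. (2018), derive a mean-field covariance map for a flat truncated profile. They obtain a local order–chaos threshold by linearizing at its spatially constant fixed point. De Souza et al. (2025) prove a Gaussian process limit, without a rate, as the widths tend to infinity one after another. Kim (2025) allows general profiles, gives convolution series for the kernel and susceptibilities, and proposes criticality conditions. For single-layer neural operators, Düker and Zoubouloglou (2024) study a Hilbert-space central limit theorem.

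### 1.2 Effective Field Theory for Neural Networks

A fully connected network is critical when signals and small perturbations neither grow nor decay exponentially with depth (Poole et al., 2016; Roberts et al., 2022). Hermite expansions reduce its correlation dynamics to a scalar map (Daniely et al., 2016), whose iterates are well understood (Hayou et al., 2019; Liang and Tran-Bach, 2020; Joudaki and Hofmann, 2024). For an FNO, the multiplier couples all spatial separations, so this scalar reduction is unavailable.

Finite-width error bounds are also known for fully connected networks (Basteri and Trevisan, 2022; Favaro et al., 2023). Eldan et al. (2021) and Cammarota et al. (2023) obtain logarithmic upper bounds for shallow networks by Hermite truncation, the latter uniformly in the input dimension.

### 1.3 Contributions

Theorem 1 replaces Kim's three theorems by one recursion covering analytic, scale-invariant and residual networks. The suppression of order-$m$ frequency coupling by $n^{-(m-1)}$, asserted in Kim's Theorem 1, does not occur. The corrected limit follows from standard tools. Our main results go beyond it:

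- **Finite width (Theorem 2).** We give an explicit Wasserstein bound at every depth, uniform in the cutoff and dimension. A lower bound matches it for ReLU.
- **An obstruction to criticality (Theorem 3).** The perturbation gain is exponential in the number of layers that retain spatial variance. This holds for every non-affine activation in our class and for layer-dependent profiles.
- **Global dynamics (Theorems 4 and 5).** For $\tanh$, we extend the local threshold of Koshizuka et al. to arbitrary profiles and residual connections, and prove that it is global. For ReLU-type activations and profiles maximal at zero, the relative spatial variance at depth $l$ is $O(l^{-2})$, with a matching lower bound for flat profiles.

Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Gaussian Fields

Give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ its uniform probability measure, and put $\hat u(f)=\int u(x)e^{-if\cdot x}dx$. A *spectrum* is an even summable function $K:\mathbb Z^d\to[0,\infty)$, with mass $|K|=\sum_fK(f)$. Its convolution powers are $K^{*m}$, where $K^{*0}=\delta_0$.

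**Definition 1.** A *standard noise* $\xi$ consists of a real standard Gaussian $\xi(0)$ and circular complex Gaussians $\xi(f)$, $f\ne0$, with $\mathbb E|\xi(f)|^2=1$. They are independent apart from the relation $\xi(-f)=\overline{\xi(f)}$. The stationary Gaussian field with spectrum $K$ is
$$G_K(x)=\sum_f\sqrt{K(f)}\,\xi(f)e^{if\cdot x}.$$
We write
$$q=|K|,\qquad p=K/q,\qquad K^\circ=K-K(0)\delta_0,\qquad v=|K^\circ|,\qquad s=v/q.$$

Thus $q$ is the pointwise variance. We call $v=\mathbb E\|G_K-\int G_K\|_{L^2}^2$ the *spatial variance*.

Let $N$ be a standard Gaussian and $h_m$ the orthonormal Hermite polynomials. We use the following classical facts; see Janson (1997) for the first two.

**Proposition 1.** Let $X,X'$ be jointly Gaussian and standard, with correlation $t$.

1. (Mehler) $\mathbb E h_m(X)h_{m'}(X')=\delta_{mm'}t^m$.
2. (Hypercontractivity) A real polynomial $Q$ of degree at most $M$ in Gaussian variables satisfies $\|Q\|_4\le3^{M/2}\|Q\|_2$.
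3. (Sheppard) $\mathbb E\operatorname{sgn}X\operatorname{sgn}X'=\frac2\pi\arcsin t$.

### 2.2 Neural Operator

**Modeling assumptions and scope.**

**(A1) Retained modes.** The set $\Lambda\subset\mathbb Z^d$ is finite and symmetric, with $0\in\Lambda\ne\{0\}$. Each profile $C^{(l)}$ is even, vanishes outside $\Lambda$, and satisfies $0<c_-\le C^{(l)}\le c_+$ on $\Lambda$.

**(A2) Gaussian initialization.** The weights are $R^{(l)}_{ij}(f)=\sqrt{C^{(l)}(f)/n_{l-1}}\,\xi^{(l)}_{ij}(f)$, with independent standard noises. The biases $b_i^{(l)}$ are independent centered Gaussians of variance $C_b\ge0$, constant in $x$. The widths are $n_l=n$ for $l\ge1$.

**(A3) Activation.** The function $\sigma$ is continuous and not affine. It is $C^1$ outside a finite set, where we put $\sigma'=0$, and $\sigma'$ is polynomially bounded.

**Definition 2.** Fix a lifted input $u\in L^2(\mathbb T^d;\mathbb R^{n_0})$ and a residual parameter $\gamma\in[0,1]$. With $\widehat{(\mathcal R^{(l)}w)_i}=\sum_jR^{(l)}_{ij}\hat w_j$, set
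$$Z^{(1)}=\mathcal R^{(1)}u+b^{(1)},\qquad Z^{(l+1)}=\mathcal R^{(l+1)}\sigma(Z^{(l)})+b^{(l+1)}+\sqrt\gamma\,Z^{(l)}.$$

The channels of $Z^{(1)}$ are independent copies of $G_{K^{(1)}}$, where $K^{(1)}=C_b\delta_0+C^{(1)}\sum_j|\hat u_j|^2/n_0$. We assume $K^{(1)}\ne0$. Taking $C_b=0$ gives Kim's layers on the torus. A separate random pointwise branch, which would make $\Lambda$ infinite, is not covered.

## 3 Effective Field Theory for Neural Operators

### 3.1 Correlators

For $q>0$ define
$$a_m=\mathbb E[\sigma(\sqrt qN)h_m(N)],\qquad F_q(t)=\sum_{m\ge0}a_m^2t^m,$$
$$U(q)=\mathbb E\sigma(\sqrt qN)^2,\qquad P(q)=\mathbb E\sigma'(\sqrt qN)^2.$$
By Gaussian integration by parts, $\sigma'(\sqrt q\,\cdot)$ has Hermite coefficients $\sqrt{(m+1)/q}\,a_{m+1}$. In particular, $F_q(1)=U$ and $F_q'(1)=qP$. Lemma 1 in Appendix A shows that $\sigma(G_K)$ and $\sigma'(G_K)$ have power spectra
$$S_K=\sum_{m\ge0}a_m^2p^{*m},\qquad D_K=\frac1q\sum_{m\ge1}ma_m^2p^{*(m-1)}.$$
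Their masses are $U$ and $P$.

### 3.2 Running of Couplings

A perpendicular perturbation starts from channels $Y_i^{(1)}$ that are independent copies of $G_{J^{(1)}}$, independent of $Z^{(1)}$ and of later layers, with $J^{(1)}$ supported in $\Lambda$. For example, $Y^{(1)}=\mathcal R^{(1)}w$ has this form when $\hat w(f)\perp\hat u(f)$ for every $f$. The perturbation follows the linearized network:
$$Y^{(l+1)}=\mathcal R^{(l+1)}\big(\sigma'(Z^{(l)})Y^{(l)}\big)+\sqrt\gamma\,Y^{(l)}.$$

**Theorem 1.** Fix $l$. As $n\to\infty$, any fixed number of pairs $(Z_i^{(l)},Y_i^{(l)})$ converge, in law and with all moments, to mutually independent stationary Gaussian fields with spectra $K^{(l)}$ and $J^{(l)}$. These satisfy
$$K^{(l+1)}=\gamma K^{(l)}+C_b\delta_0+C^{(l+1)}S_{K^{(l)}},\tag{1}$$
$$J^{(l+1)}=T_lJ^{(l)},\qquad T_lJ:=\gamma J+C^{(l+1)}\,(D_{K^{(l)}}*J).\tag{2}$$
Let $\chi_\parallel(f)$ be the ratio of the first-order changes in $K^{(l+1)}(f)$ and $K^{(l)}(f)$ when layer $l$ is rescaled. Where $K^{(l)}(f)>0$,
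$$\chi_\parallel(f)=\gamma+\frac{C^{(l+1)}(f)}{K^{(l)}(f)}\sum_{m\ge0}a_m\Big(ma_m+\sqrt{(m+1)(m+2)}\,a_{m+2}\Big)p^{*m}(f),\tag{3}$$
with $a_m$ and $p$ evaluated at $K^{(l)}$.

We write $q_l,v_l,s_l$ for the quantities of Definition 1 at $K^{(l)}$.

**Remark (width does not suppress frequency coupling).** Take $d=1$ and $\sigma(z)=z+z^2$. Let $Z$ have only the modes $\pm1$, each with mean power $q/2$. Then $\widehat{\sigma(Z)}(2)=\hat Z(1)^2$. By Jensen's inequality its mean power is at least $q^2/4$, whatever the width or the law of $Z$. Our formula gives $S_K(2)=q^2/2$, whereas the series in Kim's Theorem 1 gives $O(1/n)$.

### 3.3 Finite Width

Let $W_2$ be the quadratic Wasserstein distance between laws on $L^2(\mathbb T^d)$, and let $\tau_q(y)=\sum_{m>y}a_m^2$ be the Hermite tail.

**Theorem 2.** Suppose $\sigma$ is $\kappa$-Lipschitz, $\sigma(0)=0$, and $n\ge3$.

(a) At every depth $L$,
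$$W_2\big(Z_1^{(L)},G_{K^{(L)}}\big)\le\sqrt{c_+}\sum_{l=1}^{L-1}(\gamma+c_+\kappa^2)^{(L-1-l)/2}\,\omega_n(q_l),$$
where
$$\omega_n(q)=\min\Big\{2\sqrt{\tau_q(\tfrac15\log n)}+\kappa\sqrt q\,n^{-1/4},\ \ 4\kappa\sqrt{q|\Lambda|(\log n)/n}\Big\}.$$

(b) Let $d=n_0=1$, $\gamma=C_b=0$, and $C^{(1)}=C^{(2)}=\mathbf 1_{\{|f|\le k_{\max}\}}$. For every $q>0$,
$$\sup_{k_{\max},\ \|u\|^2=q}W_2\big(Z_1^{(2)},G_{K^{(2)}}\big)\ge\frac{\sqrt\pi}2\,(1-n^{-1/10})\sqrt{\tau_q(5\log n)}.$$

Since $q_{l+1}\le(\gamma+c_+\kappa^2)q_l+C_b$ and $\tau_q(y)\le\kappa^2q/y$, the bound in (a) tends to zero uniformly in $d$, $\Lambda$ and inputs of bounded norm.

For ReLU, $F_q'(t)=q(\frac14+\frac1{2\pi}\arcsin t)$, so $\tau_q(y)\asymp qy^{-3/2}$. The uniform error at any fixed depth is therefore $O((\log n)^{-3/4})$, and this order is attained at depth two.

## 4 Results: Three Representative Cases

We now study (1) and (2) at large depth. The width has already been sent to infinity.

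### 4.1 General Activations

A profile has one free parameter per pair of modes, and it may change at every layer. One might hope to use this freedom to preserve both spatial structure and the size of perturbations. The next theorem rules this out.

**Theorem 3.** Suppose $q_l\le\bar q$ for all $l$, and $J^{(1)}\ge K^{(1)\circ}$. For each $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon,\bar q,\sigma,c_\pm$ and $|\Lambda|$, such that for all $L$ and all $f\ne0$,
$$J^{(L)}(f)\ge e^{\delta\mathcal N_L}K^{(L)}(f),\qquad \mathcal N_L=\#\{l:1<l<L,\ v_l\ge\varepsilon\}.\tag{4}$$
Consequently:

1. If $|J^{(l)}|$ is bounded, then $v_l\to0$.
2. If $\inf_lv_l>0$, then $|J^{(l)}|$ grows exponentially.
3. At every fixed point of (1) with $v>0$, the operator $T$ has spectral radius greater than one.

Any $J^{(1)}$ that is positive on $\Lambda$ meets the hypothesis after rescaling. For $\gamma=0$, Kim's global perpendicular condition $\sum_fC(f)D_K(f)=1$ says that $|T\delta_0|=1$. It tests only the one-step gain of a constant perturbation and cannot prevent (4).

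The mechanism is conservation of frequency. A nonzero mode has at least one nonzero parent in the convolution series, and it responds to a perturbation of each parent. Sompolinsky et al. (1988) found an analogous instability of time-dependent mean-field states in recurrent networks.

The assumption $0\in\Lambda$ cannot be dropped. With $\sigma(z)=z+z^2$, $\Lambda=\{\pm1\}$ and no bias, truncation makes the network linear.

### 4.2 Hyperbolic Tangent

Let $\sigma=\tanh$, $\gamma<1$, and $C^{(l)}=C$. Put $c_+=\max_fC(f)$ and $C^\circ=\max_{f\ne0}C(f)$. Let $q^*\ge0$ be the largest fixed point of
$$\psi(q)=\gamma q+C_b+C(0)U(q).$$
With $U(0)=0$ and $P(0)=1$, define
$$\chi=\gamma+C^\circ P(q^*).$$

**Theorem 4.** Let $K^{(1)}$ and $J^{(1)}$ be any initial spectra that are positive on $\Lambda$.

1. If $\chi\le1$, then $K^{(l)}\to q^*\delta_0$, $\ v_l^{1/l}\to\chi$, and $|J^{(l)}|^{1/l}\to\gamma+c_+P(q^*)$.
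2. If $\chi=1$, then $v_l\asymp1/l$.
3. If $\chi>1$, then $\liminf_LL^{-1}\sum_{l\le L}v_l>0$ and $\limsup_l|J^{(l)}|^{1/l}>1$.

The initial spectrum need not be close to $q^*\delta_0$. The phase depends on the profile only through $C(0)$ and $C^\circ$. If $C^\circ<C(0)$, as for Kim's logistic profiles, then avoiding exponential growth of perturbations forces $\chi<1$. Spatial variance then decays exponentially.

### 4.3 Scale-Invariant Activations

Let $\sigma(z)=\alpha_+z$ for $z\ge0$ and $\sigma(z)=\alpha_-z$ for $z<0$, where $\alpha_+\ne\alpha_-$.

**Theorem 5.** Suppose $C_b=0$, $C^{(l)}=C$, and $C(f)\le C(0)$ for all $f$. Then $s_l\le A/l^2$, where $A$ depends only on $\alpha_\pm$ and $\gamma/C(0)$. If $C$ is constant on $\Lambda$ and $0<s_1<1$, then $s_l\asymp l^{-2}$.

The exponents in Theorems 4 and 5 agree with those of Hayou et al. (2019) for correlations in critical fully connected networks.

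## 5 Conclusion

Frequency coupling in a random FNO survives at infinite width. The worst-case accuracy of that limit over all resolutions is governed by the Hermite tail at degree of order $\log n$. At bounded signal variance, no admissible choice of profiles keeps both spatial variance bounded away from zero and perturbations bounded.

These results concern initialization. They leave open the joint limit of depth and width, and the regime in which residual branches shrink with the total depth, which (A1) excludes.

## A Proofs for Theorem 1

**Lemma 1.** Suppose $g(\sqrt q\,\cdot)$ and $\tilde g(\sqrt q\,\cdot)$ are square integrable for the Gaussian measure, with Hermite coefficients $g_m$ and $\tilde g_m$. Then
$$\mathbb E\Big[\widehat{g(G_K)}(f)\,\overline{\widehat{\tilde g(G_K)}(f)}\Big]=\sum_mg_m\tilde g_m\,p^{*m}(f).$$

*Proof.* The correlation of $G_K(x)$ and $G_K(y)$ is $\rho(x-y)$, where $\hat\rho=p$. Mehler's formula gives
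$$\mathbb E\,g(G_K(x))\tilde g(G_K(y))=\sum_mg_m\tilde g_m\rho(x-y)^m.$$
The series converges uniformly, and $\widehat{\rho^m}=p^{*m}$. ∎

*Proof of Theorem 1.* First, (1) keeps $q_l$ positive. Some $a_m$ is nonzero. If $m$ is even, then $p^{*m}(0)>0$. If $m$ is odd, then $p^{*m}>0$ on the support of $p$.

Let $X_i^{(l)}\in\mathbb R^{2|\Lambda|}$ list the real Fourier coordinates of $(Z_i^{(l)},Y_i^{(l)})$. For deterministic fields $(z,y)$, let $\Psi(z,y)$ be the covariance matrix, in these coordinates, of the pair with Fourier coefficients
$$\Big(b\delta_0+\sqrt{C^{(l+1)}}\,\xi\,\widehat{\sigma(z)},\ \ \sqrt{C^{(l+1)}}\,\xi\,\widehat{\sigma'(z)y}\Big).$$
Here $b$ is a bias and $\xi$ is an independent standard noise. By conditional Gaussianity, we can realize the network and a comparison process as
$$X_i^{(l+1)}=\sqrt\gamma X_i^{(l)}+\Big(\frac1n\sum_j\Psi(X_j^{(l)})\Big)^{1/2}\zeta_i^{(l)},$$
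$$\bar X_i^{(l+1)}=\sqrt\gamma\bar X_i^{(l)}+\big(\mathbb E\Psi(\bar X_1^{(l)})\big)^{1/2}\zeta_i^{(l)}.$$
The $\zeta_i^{(l)}$ are independent standard Gaussian vectors, and $\bar X^{(1)}=X^{(1)}$.

The $\bar X_i^{(l)}$ are Gaussian and i.i.d. in $i$. Suppose $\bar X_1^{(l)}$ consists of independent stationary fields $G,G'$ with spectra $K,J$. Then $\sigma(G)$ has power spectrum $S_K$, and $\sigma'(G)G'$ has power spectrum $D_K*J$. Their cross-moments vanish because $G'$ is centered and independent of $G$. Hence $\bar X_1^{(l+1)}$ consists of independent stationary fields with spectra (1) and (2).

Suppose inductively that $X_1^{(l)}\to\bar X_1^{(l)}$ in every $L^r$, $r<\infty$. The map $\Psi$ has polynomial growth. It is continuous at $(z,y)$ whenever $z(x)$ avoids the exceptional set of (A3) for almost every $x$. By Fubini's theorem and $q_l>0$, this holds almost surely at $\bar X_1^{(l)}$. Thus $\Psi(X_1^{(l)})\to\Psi(\bar X_1^{(l)})$ in every $L^r$.

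Exchangeability, Minkowski's inequality and the law of large numbers now give $n^{-1}\sum_j\Psi(X_j^{(l)})\to\mathbb E\Psi(\bar X_1^{(l)})$ in every $L^r$. Continuity of the matrix square root closes the induction.

Finally, differentiate (1) under $G\mapsto(1+\epsilon)G$ at $\epsilon=0$. The derivative is
$$2\gamma K(f)+2C^{(l+1)}(f)\operatorname{Re}\mathbb E\Big[\widehat{G\sigma'(G)}(f)\,\overline{\widehat{\sigma(G)}(f)}\Big].$$
Since $xh_m=\sqrt{m+1}\,h_{m+1}+\sqrt m\,h_{m-1}$, the Hermite coefficients of $z\sigma'(z)$ are $ma_m+\sqrt{(m+1)(m+2)}\,a_{m+2}$. Apply Lemma 1 and divide by $2K(f)$ to obtain (3). ∎

## B Proofs for Theorem 2

For identically distributed random fields $A_1,\dots,A_n$, put
$$r_n[A](f)=\Big(\frac1n\sum_j|\hat A_j(f)|^2\Big)^{1/2},\qquad r[A](f)=\big(\mathbb E|\hat A_1(f)|^2\big)^{1/2}.$$
Suppose the pairs $(A_j,B_j)$ are identically distributed, and let $\Delta^2=\mathbb E\|A_1-B_1\|_{L^2}^2$. The reverse triangle inequality and Parseval's identity give
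$$\mathbb E\|r_n[A]-r_n[B]\|_{\ell^2}^2\le\Delta^2,\qquad\|r[A]-r[B]\|_{\ell^2}\le\Delta.\tag{5}$$

The upper bound combines Hermite truncation, as in Eldan et al. and Cammarota et al., with the layerwise coupling of Basteri and Trevisan.

**Lemma 2.** If the $G_j$ are independent copies of $G_K$, with $K$ supported in $\Lambda$, then
$$\mathbb E\big\|r_n[\sigma(G)]-r[\sigma(G)]\big\|_{\ell^2(\Lambda)}^2\le\omega_n(q)^2.$$

*Proof.* Let $A_j=\sigma(G_j)$ and $B_j=g(G_j)$, where $g$ approximates $\sigma$. By (5) and $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, the square root of the left side is at most
$$2\Delta+\bigg(\frac1n\sum_{f\in\Lambda}\frac{\mathbb E|\hat B_1(f)|^4}{\mathbb E|\hat B_1(f)|^2}\bigg)^{1/2}.\tag{6}$$
Terms with zero denominator are omitted.

First let $g$ be the Hermite truncation at degree $M=\lfloor\frac15\log n\rfloor$, so that $\Delta^2=\tau_q(\frac15\log n)$. Hypercontractivity, applied to real and imaginary parts, gives
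$$\mathbb E|\hat B_1(f)|^4\le9^M\big(\mathbb E|\hat B_1(f)|^2\big)^2.$$
The sum in (6) is therefore at most $9^MU\le\sqrt n\,\kappa^2q$. This gives the first bound in $\omega_n$.

Next let $g$ be $\sigma$ with its argument clipped at $\pm\sqrt{2q\log n}$. Since $\mathbb E(|N|-y)_+^2\le e^{-y^2/2}$ for $y\ge0$, we have $\Delta^2\le\kappa^2q/n$. Each ratio in (6) is at most $\|g\|_\infty^2\le2\kappa^2q\log n$. This gives the second bound. ∎

*Proof of (a).* Conditionally on layer $l$, the channels of $\mathcal R^{(l+1)}\sigma(Z^{(l)})$ are independent stationary Gaussian fields with spectrum $C^{(l+1)}r_n[\sigma(Z^{(l)})]^2$. Realize them with fresh standard noises.

Starting from $G^{(1)}=Z^{(1)}$, build $G^{(l+1)}$ with the same noises, biases and residual rule, but with the deterministic spectrum $C^{(l+1)}S_{K^{(l)}}$. The $G_i^{(l)}$ are independent copies of $G_{K^{(l)}}$. For $e_l^2=\mathbb E\|Z_1^{(l)}-G_1^{(l)}\|^2$, independence of the fresh noises gives
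$$e_{l+1}^2=\gamma e_l^2+\mathbb E\sum_fC^{(l+1)}(f)\big(r_n[\sigma(Z^{(l)})](f)-r[\sigma(G^{(l)})](f)\big)^2.$$
By (5) and Lemma 2, this is at most $\gamma e_l^2+c_+(\kappa e_l+\omega_n(q_l))^2$. Hence
$$e_{l+1}\le\sqrt{\gamma+c_+\kappa^2}\,e_l+\sqrt{c_+}\,\omega_n(q_l).$$
Iterate from $e_1=0$. ∎

*Proof of (b).* Fix integers $I\ge M>5\log n$, and set
$$f_i=(2M+1)^i,\qquad u(x)=\sqrt{2q/I}\,\sum_{i=1}^I\cos(f_ix),\qquad k_{\max}=Mf_I.$$
Then $p$ is uniform on $\{\pm f_i\}$. For $0\le m\le M$, let $\Gamma_m$ be the set of signed sums of $m$ distinct $f_i$. Balanced expansions in base $2M+1$ are unique, so these sets are disjoint. Moreover, an element of $\Gamma_m$ is a sum of $m$ terms $\pm f_i$ in exactly $m!$ ordered ways, and it is not a sum of fewer terms. In particular,
$$p^{*m}(\Gamma_m)=\prod_{i=0}^{m-1}(1-i/I).$$

Let $A_j=\sigma(Z_j^{(1)})$ and $B_j=\sum_{m\le M}a_m\Pi_mh_m(Z_j^{(1)}/\sqrt q)$, where $\Pi_m$ projects onto the modes $\Gamma_m$. By Lemma 1,
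$$\Delta^2=\tau_q(M)+\sum_{m\le M}a_m^2\big(1-p^{*m}(\Gamma_m)\big).$$

Only the leading monomial of $h_m$ reaches $\Gamma_m$. For $f\in\Gamma_m$, the coefficient $\hat B_j(f)$ is therefore a constant times a product of $m$ independent standard complex Gaussians. Each has mean modulus $\sqrt\pi/2$. Since $r_n[B]\le n^{-1/2}\sum_j|\hat B_j|$ and $\log(2/\sqrt\pi)>0.12$, for $m>5\log n$ we obtain
$$\mathbb Er_n[B](f)\le\sqrt n\,(\sqrt\pi/2)^m\,r[B](f)\le n^{-1/10}\,r[B](f).\tag{7}$$

Let $\Gamma$ be the union of the $\Gamma_m$ with $5\log n<m\le M$, so that $\Gamma\subset\Lambda\setminus\{0\}$. For any coupling of $Z=Z_1^{(2)}$ with $G=G_{K^{(2)}}$,
$$\mathbb E\|Z-G\|^2\ge\sum_{f\in\Gamma}\big(\mathbb E|\hat G(f)|-\mathbb E|\hat Z(f)|\big)^2=\frac\pi4\big\|r[A]-\mathbb Er_n[A]\big\|_{\ell^2(\Gamma)}^2.$$
By (5) and (7), the last norm is at least
$$(1-n^{-1/10})\Big(\sum_{5\log n<m\le M}a_m^2\,p^{*m}(\Gamma_m)\Big)^{1/2}-2\Delta.$$
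Let $I\to\infty$ and then $M\to\infty$. ∎

## C Proofs for Theorem 3

If $v_l=0$, then (1) keeps $v$ equal to zero. We may therefore assume $v>0$.

**Lemma 3.** Put $t=1-s$, $\mu=K^\circ/q$, and $\beta_j=\sum_{m\ge j}\binom mja_m^2t^{m-j}$. Then $\beta_j\ge a_j^2$, $\beta_0=F_q(t)$, $\beta_1=F_q'(t)\le qP$, and
$$S_K=\sum_{j\ge0}\beta_j\mu^{*j},\qquad qD_K=\sum_{j\ge1}j\beta_j\mu^{*(j-1)}.\tag{8}$$
Moreover,
$$S_K(0)\ge F_q(t),\qquad\sum_{f\ne0}S_K(f)\le U-F_q(t)\le Pv,\tag{9}$$
$$\mu^{*(j+2)}\ge\frac{s^2}{|\Lambda|}\,\mu^{*j}.\tag{10}$$

*Proof.* For (8), expand $p^{*m}=(t\delta_0+\mu)^{*m}$ and rearrange the nonnegative terms. Then (9) follows from $|S_K|=U$ and convexity of $F_q$ on $[0,1]$. Since $\mu$ is even, $\mu^{*2}(0)=\sum_f\mu(f)^2\ge s^2/|\Lambda|$, which gives (10). ∎

*Proof of Theorem 3.* Let $\lambda_l$ be the largest number with $J^{(l)}\ge\lambda_lK^{(l)\circ}$, so that $\lambda_1\ge1$. Fix $f\in\Lambda\setminus\{0\}$. At layer $l$, put
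$$A=\big(\gamma q+C^{(l+1)}(f)\beta_1\big)\mu(f),\qquad B=C^{(l+1)}(f)\sum_{j\ge2}\beta_j\mu^{*j}(f).$$
By (8),
$$K^{(l+1)}(f)=A+B,\qquad(T_lK^{(l)\circ})(f)\ge A+2B.\tag{11}$$
Since $T_l$ preserves order, $\lambda_l$ is nondecreasing.

Let $Q=1+c_+\sup_{0<q\le\bar q}P(q)$. Then $A\le Q\bar q\,\mu(f)$, and (9) gives $v_{l+1}\le Qv_l$. We may assume $\varepsilon\le\bar q$. Set $\varepsilon'=\varepsilon/Q$ and $r=(\varepsilon'/\bar q)^2/|\Lambda|\le1$.

Because $\sigma$ is not affine, its odd part is nonlinear or its even part is nonconstant. Accordingly, one of the functions
$$\phi_{\rm odd}(q)=\sum_{i\ge1}a_{2i+1}^2r^i,\qquad\phi_{\rm even}(q)=\sum_{i\ge1}a_{2i}^2r^i$$
is positive for every $q>0$. It is a sum of nonnegative continuous functions, hence lower semicontinuous. It therefore has a minimum $\phi>0$ on $[\varepsilon',\bar q]$.

Let $l\ge2$ and $v_l\ge\varepsilon$. Then $v\ge\varepsilon'$ at both layers $l-1$ and $l$. At each of them, $q\in[\varepsilon',\bar q]$ and $\mu^{*(j+2)}\ge r\mu^{*j}$.

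*Odd case.* The odd terms of $B$ give $B\ge c_-\phi\,\mu(f)$.

*Even case.* The even terms of (8) give
$$(T_{l-1}K^{(l-1)\circ})(0)\ge c_-\phi,\qquad(T_l\delta_0)(f)\ge c_-\phi\,\mu(f)/\bar q.$$
The first inequality implies $J^{(l)}\ge\lambda_{l-1}(K^{(l)\circ}+c_-\phi\,\delta_0)$, to which we apply $T_l$.

In both cases, (11) yields
$$J^{(l+1)}(f)\ge\lambda_{l-1}\big(A+\tfrac32B+\eta\,\mu(f)\big),\qquad\eta=\min\{c_-\phi/2,\ c_-^2\phi^2/\bar q\}.$$
Thus $\lambda_{l+1}\ge e^{2\delta}\lambda_{l-1}$, where $e^{2\delta}=1+\min\{1/2,\ \eta/(Q\bar q)\}$. At least half of the indices counted by $\mathcal N_L$ have the same parity. Multiplying over these indices proves (4).

If $v_l\ge\varepsilon$ infinitely often, then (4) makes $|J^{(l)}|$ unbounded along those layers. This proves the first consequence, and the second is immediate. At a fixed point, (4) gives $T^{L-1}K^\circ\ge e^{\delta(L-2)}K^\circ$, which proves the third. ∎

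## D Proofs for Theorem 4

### D.1 Two properties of tanh

**Lemma 4.** For $b\ge0$, put $H(q)=qP(q)/(b+U(q))$. The functions $U$, $qP$ and $H$ are nondecreasing. The functions $P$ and $H/q$ are nonincreasing.

*Proof.* The claims for $U$, $P$ and $H/q$ hold because $\sigma^2$ increases with $|z|$ while $\sigma'$ decreases. For the others, it suffices to show that $qP/U$ is nondecreasing.

Let $Z=\sqrt qN$. Since $(\sigma-\sigma^3/3)'=(\sigma')^2$, integration by parts gives $qP=\mathbb E[\sigma(Z)^2w(Z)]$. Here, with $y=\tanh z$,
$$w(z)=\frac{\operatorname{artanh}y}{y}\Big(1-\frac{y^2}3\Big)=1+\sum_{k\ge1}\Big(\frac1{2k+1}-\frac1{6k-3}\Big)y^{2k}.$$
The coefficients are nonnegative, so $w$ increases with $|z|$. Under the probability density proportional to $\sigma(z)^2e^{-z^2/(2q)}$, we therefore have
$$(qP/U)'=\operatorname{Cov}(w,z^2)/(2q^2)\ge0.\qquad∎$$

**Lemma 5.** Let $0<t<1$, $s=1-t$, and $\theta=1-\frac s2\big(1-\frac U{qP}\big)$. Then $\theta<1$, and
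$$U-F_q(t)\le\theta sqP,\qquad\frac{U-F_q(t)}{b+F_q(t)}\le\theta\,\frac st\,H(q).$$

*Proof.* Here $a_0=0$, so $qP-U=\sum_{m\ge1}(m-1)a_m^2>0$. For the first inequality, multiply $1-t^m\le s(m-(m-1)s)$ by $a_m^2$ and sum over $m\ge1$.

For the second, we use that the logistic law is a scale mixture of centered Gaussian laws (Andrews and Mallows, 1974). Thus $\tanh z=\mathbb E\operatorname{sgn}(z+\sqrt VN)$ for some random $V>0$ independent of $N$. With $V'$ an independent copy of $V$, Sheppard's formula gives
$$F_q(t)=\frac2\pi\,\mathbb E\arcsin\frac{qt}{\sqrt{(q+V)(q+V')}}.$$
We also have
$$\arcsin y=\frac2\pi\int_0^1\!\int_0^{\pi/2}\frac{y\,d\varphi\,dx}{1-x^2y^2\sin^2\varphi}.$$
Hence there is a positive measure $\nu$ on $[0,1)$ such that
$$F_q(t)=\int g_\lambda(t)\,\nu(d\lambda),\qquad g_\lambda(t)=\frac{(1-\lambda)t}{1-\lambda t^2}.$$
Its mass is $U$. For $\zeta=g_\lambda'(1)=\frac{1+\lambda}{1-\lambda}$, monotone convergence gives $\int\zeta\,d\nu=qP$. Direct calculation shows that
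$$\frac1{g_\lambda(t)}=1+\frac st\Big(\zeta-\frac s2(\zeta-1)\Big).$$
Therefore $\int g_\lambda^{-1}d\nu=U+\frac st\theta qP$. By Cauchy–Schwarz,
$$(b+U)^2\le\big(b+F_q(t)\big)\Big(b+U+\frac st\theta qP\Big).$$
Rearranging gives the claim. ∎

### D.2 One-step estimates

Below, a prime on a state variable such as $K,q,v$ denotes its value at the next layer. The letter $c$ denotes positive constants independent of $l$.

Since $q'\le\gamma q+C_b+c_+$, there is $\bar q>q^*+1$ with $q_l\le\bar q$ for all $l$. Let $X,X'$ be centered and jointly Gaussian, with variance $q$ and correlation $t=1-s$. Because $|\sigma''|\le1$ and $\mathbb E(X-X')^2=2v$,
$$\beta_1/q=\mathbb E\sigma'(X)\sigma'(X')=P-\tfrac12\mathbb E\big(\sigma'(X)-\sigma'(X')\big)^2\ge P-v.$$
Also $a_1^2/q=(\mathbb E\sigma'(X))^2=(1-U)^2$. Equations (1), (8) and (9) now give
$$|q'-\psi(q)|\le c_+v,\qquad v'\le(\gamma+C^\circ P)v,\tag{12}$$
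$$K'(f)\ge\big(\gamma+C(f)(P-v)\big)K(f)\qquad(f\ne0),\tag{13}$$
$$K'(f)\ge\big(\gamma+C(f)(1-U)^2\big)K(f)\ge cK(f)\qquad(f\in\Lambda).\tag{14}$$
In particular, $K^{(l)}$ stays positive on $\Lambda$. Fix $f^*\ne0$ with $C(f^*)=C^\circ$.

For $q>0$ we have $q\,dU/dq=\mathbb E[X\sigma(X)\sigma'(X)]<U$. So $\psi(q)/q$ decreases strictly to $\gamma$. It follows that $\psi(q)>q$ on $(0,q^*)$ and $\psi(q)<q$ on $(q^*,\infty)$. If $q^*>0$, the derivative of $\psi$ at $q^*$ lies in $[0,1)$. Finally, $q^*=0$ exactly when $C_b=0$ and $\gamma+C(0)\le1$.

We use two elementary facts about positive sequences, obtained by considering $1/x_l$. If $x'\le x-cx^2$, then $x_l=O(1/l)$. If $x_l\to0$ and $x'\ge x-O(x^2)$, then $x_l\ge c/l$.

### D.3 Global collapse when $\chi\le1$

If $q^*=0$, then $c_+\le1-\gamma$. Since $U(q)<q$ and $U(q)=q-2q^2+O(q^3)$, we obtain
$$q'\le\gamma q+(1-\gamma)U(q)\le q-cq^2.\tag{15}$$
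Thus $v_l\le q_l=O(1/l)$.

Now let $q^*>0$. We use the Lyapunov function
$$e=\frac v{\min(q,q^*)}.$$
Write $K'=\gamma K+(1-\gamma)\tilde K$, and mark the quantities belonging to $\tilde K$ with tildes. Put $b=C_b/C(0)$. The relations $\chi\le1$ and $\psi(q^*)=q^*$ read
$$\frac{C^\circ}{1-\gamma}\le\frac1{P(q^*)},\qquad\frac{C(0)}{1-\gamma}=\frac{q^*}{b+U(q^*)}.$$
By (9) and Lemma 5,
$$\tilde v\le\theta v\frac{P(q)}{P(q^*)},\qquad\frac{\tilde v}{\tilde K(0)}\le\theta\,\frac s{1-s}\,\frac{H(q)}{H(q^*)}.$$
Lemma 4 applies on either side of $q^*$:

- If $q\le q^*$, then $e=s$, $qP(q)\le q^*P(q^*)$, and $H(q)\le H(q^*)$.
- If $q\ge q^*$, then $e=sq/q^*\ge s$, $P(q)\le P(q^*)$, and $H(q)/H(q^*)\le q/q^*$.

In both cases $\tilde v\le\theta eq^*$. When $e<1$, we also get $\tilde v/\tilde K(0)\le\theta e/(1-e)$. Hence, for $e<1$,
$$\tilde e\le\frac{\theta e}{1-e+\theta e}\le e-e(1-e)(1-\theta).$$
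By concavity of $\min(\cdot,q^*)$, the value $e'$ is at most the average of $e$ and $\tilde e$ with weights $\gamma\min(q,q^*)$ and $(1-\gamma)\min(\tilde q,q^*)$. The normalized second weight is bounded below, because $\tilde q\ge c_-a_1^2\ge cq$. Therefore
$$e'\le e-c\,e(1-e)(1-\theta)\qquad\text{whenever }e<1.\tag{16}$$

Every orbit enters the region $e<1$. Otherwise, since $s_l<1$, we would have $q^*\le v_l\le q_l\le\bar q$ for all $l$. Then $\theta\le1-c$ and $\tilde v\le\theta v$, so $v_l\to0$, a contradiction. By (16), there is thus $l_0$ with $s_l\le e_l\le e_{l_0}<1$ for all $l\ge l_0$.

Next, $\inf_lq_l>0$. This is clear if $C_b>0$. If $C_b=0$, then $\gamma+C(0)>1$, and $q\le K(0)/(1-e_{l_0})$ from layer $l_0$ on. By (14), $K(0)$ increases whenever it is below a fixed positive threshold, and it never shrinks by more than a fixed factor. So it is bounded below.

Thus $q_l$ stays in a compact subset of $(0,\infty)$, and $1-\theta\ge ce$. Now (16) gives $e_l=O(1/l)$, so $v_l=O(1/l)$. By (12) and monotonicity of $\psi$,
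$$\limsup q_l\le\psi(\limsup q_l),\qquad\liminf q_l\ge\psi(\liminf q_l).$$
Since $\liminf q_l>0$, this forces $q_l\to q^*$.

In either case, $K^{(l)}\to q^*\delta_0$. The bounds (12) and (13), the latter at $f^*$, give $v_l^{1/l}\to\chi$. Similarly, (2) and $D_K(0)\ge\beta_1/q$ give
$$|J'|\le(\gamma+c_+P)|J|,\qquad J'(f)\ge\big(\gamma+C(f)\beta_1/q\big)J(f)\quad(f\in\Lambda).$$
As $0<\beta_1/q\to P(q^*)$, part 1 follows.

### D.4 The critical rate

Let $\chi=1$. It remains to prove $v_l\ge c/l$.

Suppose $q^*=0$, so that $C^\circ=1-\gamma$. By (14) and (15),
$$\frac{K'(f^*)}{K(f^*)}\ge1-2(1-\gamma)q,\qquad\frac{q'}q\le1-2(1-\gamma)q+O(q^2).$$
Since $\sum_lq_l^2<\infty$, the ratio $K(f^*)/q$ is bounded below. Thus $x=K(f^*)$ satisfies $x'\ge x-O(x^2)$, as required.

Suppose $q^*>0$. Let $w$ be the mass of $K$ on $\{f\ne0:C(f)=C^\circ\}$. Put $y=v-w$ and $z=|q-q^*|$. The terms of $S_K$ with $j\ge2$ in (8) have total mass
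$$U-\beta_0-\beta_1s\le Pv-(P-v)v=v^2.$$
For some $\rho<1$ and all large $l$, it follows that
$$y'\le\rho y+c_+v^2,\qquad z'\le\rho z+c_+v,\qquad w'\ge\big(1-O(z+v)\big)w.$$
Since $v^2=o(1)(y+w)$, we have $y'/w'\le(\rho+o(1))\,y/w+o(1)$. So $v=O(w)$. Then $z'/w'\le(\rho+o(1))\,z/w+O(1)$, so $z=O(w)$. Therefore $w'\ge w-O(w^2)$, which proves part 2.

### D.5 Persistence when $\chi>1$

Choose $\eta\in(0,1)$ with $\chi_1:=\gamma+C^\circ(P(q^*+\eta)-\eta)>1$. Then choose $\varepsilon\in(0,\eta]$ such that $q-\psi(q)\ge2c_+\varepsilon$ on $[q^*+\eta,\bar q]$.

While $v<\varepsilon$, (12) shows that $q$ falls by at least $c_+\varepsilon$ per layer until it enters $[0,q^*+\eta]$. It then stays there, because $\psi$ is increasing. Put $h=\lceil\bar q/(c_+\varepsilon)\rceil$, and call a layer $l>h$ *quiet* if $v_{l-h},\dots,v_l<\varepsilon$.

By (13), $K(f^*)$ is multiplied by at least $\chi_1$ at each quiet layer. By (14), it is multiplied by at least $c$ at every other layer. Since $K(f^*)$ is bounded, the layers that are not quiet have positive lower density. Each layer with $v_l\ge\varepsilon$ accounts for at most $h+1$ of them, so $\{l:v_l\ge\varepsilon\}$ also has positive lower density. This proves the first claim of part 3. Rescaling $J^{(1)}$ and applying (4) along these layers proves the second. ∎

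## E Proofs for Theorem 5

Here $P=(\alpha_+^2+\alpha_-^2)/2$, $U=qP$, and $a_0^2=q(\alpha_+-\alpha_-)^2/(2\pi)$. Sheppard's formula gives
$$F_q'(t)=qP\,(1-\vartheta\arccos t),\qquad\vartheta=\frac{(\alpha_+-\alpha_-)^2}{\pi(\alpha_+^2+\alpha_-^2)}\in(0,2/\pi].$$
We use $\sqrt y\le\arccos(1-y)\le\frac\pi2\sqrt y$ for $y\in[0,1]$.

By (9), the fraction of the mass of $S_K$ away from zero is at most
$$\int_0^s\big(1-\vartheta\arccos(1-y)\big)\,dy\le s-\tfrac23\vartheta s^{3/2}.$$
Multiplication by $C$ cannot increase this fraction, since $C$ is maximal at zero. In $K'=\gamma K+CS_K$, the second summand carries at least the share $C(0)a_0^2/(\gamma q+C(0)a_0^2)$ of the total mass. Hence $s'\le s-cs^{3/2}$, where $c>0$ depends only on $\alpha_\pm$ and $\gamma/C(0)$. As long as $s$ is positive, $s^{-1/2}$ therefore increases by at least $c/2$ per layer. This proves the upper bound.

If $C$ equals a constant $C_0$ on $\Lambda$, then (8) gives
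$$v'\ge(\gamma+C_0\beta_1/q)\,v,\qquad q'\le(\gamma+C_0P)\,q.$$
Thus $s'\ge s\big(1-\vartheta\arccos(1-s)\big)\ge s(1-\sqrt s)$. Since $s_l\le s_1<1$, the sequence stays positive, and $s^{-1/2}$ has bounded increments. This proves the lower bound. ∎
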